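# A short proof that randomized SALSA is stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin introduced randomized SALSA and argued by coupling that it is stable on all directed graphs. We give a short, self-contained proof without coupling. Let the reset probability be $\epsilon\in(0,1)$, let the set of pages be fixed, and let a step with no link to follow go to a uniformly random page. Then changing $c$ links moves the authority vector in $L_1$ by at most $8(1-\epsilon)c/\epsilon^2$ times the *smallest* authority weight. This implies their stability theorem. The explicit inequality printed with that theorem is false in general, as we show by example, and the order $\epsilon^{-2}$ of our stability constant is optimal as $\epsilon\to0$. We do prove the printed inequality when links are only removed and $\epsilon\le 1/2$.

**Keywords** Link analysis, stability, perturbation, PageRank, SALSA, maximum principle

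## 1 Introduction

A ranking of web pages is of little use if a few links can overturn it. Ng, Zheng and Jordan [2] bounded the sensitivity of PageRank by a coupling argument, and Borodin et al. [3] gave a formal definition of stability. Lee and Borodin [1] then proposed a definition in which each changed link is charged according to the weights of its endpoints. They showed that SALSA is not stable on all directed graphs, and they added random resets to obtain a new algorithm, RSALSA.

We take as the main theorem of [1] its Proposition 6, which makes two assertions. The first is that RSALSA is stable on all directed graphs. The second is the inequality

$$\|a-\tilde a\|_1\le \frac{4(1-\epsilon)}{\epsilon}\sum_{i\in BP}a_i, \tag{1}$$

where $a,\tilde a$ are the old and new authority vectors and $BP$ is the set of pages whose backward-links change. The only earlier argument we know is the one in the appendix of [1]. It builds a two-stage coupling with several cases and relies on an estimate, marked (§), whose verification is omitted. It ends with a weaker form of (1), in which $a_i$ is multiplied by the number $c_i$ of changed links into $i$.

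Our results are as follows.

1. We prove the first assertion in full, in a stronger form (Proposition 4). The proof, in Section 5.2, uses only two one-line inequalities from Section 3.
2. We do not prove the second assertion in general, because it is false. Inequality (1) fails for every $\epsilon$, and its weaker form fails for every $\epsilon<1/9$ (Section 5.3).
3. We prove (1) for perturbations that only remove links, provided $\epsilon\le1/2$ (Proposition 5).

The same two inequalities give the other three stability bounds of [1], for PageRank, for SALSA on authority connected graphs, and for randomized HITS. The instability results of [1] rest on explicit examples and are not revisited.

The idea is that RSALSA uses each link in both directions. The weight carried by one link therefore obeys a maximum principle, and no link can carry much. The ingredients have precedents. Replacing coupling by linear algebra is standard for PageRank; see Bianchini, Gori and Scarselli [4], and Nielsen [5] for bounds on the effect of single links. Henning, van der Hofstad and Litvak [6, Theorem 1.1] prove that PageRank on an undirected graph without isolated vertices is at most the degree divided by the number of vertices. Our maximum principle is a two-step version of theirs that allows pages without links. Epasto et al. [7, Theorem 3.2] combine a bound on the flow through an edge with an $L_1$ recursion, for approximate personalized PageRank on undirected graphs of given minimum degree. None of these results is assumed below.

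## 2 Overview of algorithms

Consider a directed graph on $n$ pages. Let $B(i)$ be the set of pages linking to $i$, and $F(k)$ the set of pages to which $k$ links. Vectors are rows, $u$ is the uniform distribution, and $\beta=1-\epsilon$ with $0<\epsilon<1$.

Row $i$ of the *backward matrix* $C$ is the uniform distribution on $B(i)$. Row $k$ of the *forward matrix* $R$ is the uniform distribution on $F(k)$. If the set is empty, the row is $u$. This is the convention of [1, footnotes 4 and 7]. The formula for RSALSA in [1] leaves this case open, and we apply the same convention to it.

### 2.1 PageRank

The PageRank vector [8] is the solution of $p=\epsilon u+\beta pR$. It serves as both authority and hub vector.

### 2.2 SALSA

SALSA [9] alternates backward and forward steps without resets. A graph is *authority connected* if joining every two pages that have a common predecessor gives a connected graph. On such a graph with $w\geq 1$ links, the authority weights are $s_i=|B(i)|/w$. Indeed, $C$ maps the in-degree vector to the out-degree vector, $R$ maps it back, and connectedness makes the stationary distribution unique.

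## 3 Definitions and notations

A perturbation turns $G$ into a graph $\tilde G$ on the same pages by adding and removing links. A tilde marks quantities of $\tilde G$. Let $BP$ and $FP$ be the sets of pages whose backward-links, respectively forward-links, change. Let $c_i$ be the number of changed links into $i$, and let $c=\sum_i c_i$. We write $\|\cdot\|$ for the $L_1$ norm, $P_i$ for row $i$ of a matrix $P$, and $z(S)=\sum_{i\in S}z_i$.

**Definition 1** ([1]). *An algorithm with authority vector $a$ and hub vector $h$ is stable on a class of graphs if there is a constant $K$ such that, for all $G,\tilde G$ in the class,*

$$\|a-\tilde a\|\le K\Big(\sum_{i\in BP}c_ia_i+\sum_{j\in FP}h_j\Big).$$

We need two elementary inequalities. First, for stochastic matrices $P,\tilde P$ and nonnegative vectors $z,\tilde z$,

$$\|zP-\tilde z\tilde P\|\le\|z-\tilde z\|+\sum_i z_i\|P_i-\tilde P_i\|. \tag{2}$$

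This holds because $zP-\tilde z\tilde P=(z-\tilde z)\tilde P+z(P-\tilde P)$ and a stochastic matrix does not increase the norm.

Second, for a nonnegative integer vector $v$ put $\bar v=v/\|v\|$, with $\bar 0=u$. For any two such vectors,

$$\|\bar v-\bar v'\|\le\frac{2\|v-v'\|}{\max(1,\|v\|)}. \tag{3}$$

For $v\ne0$ this follows from $\|v\|(\bar v-\bar v')=(v-v')+(\|v'\|-\|v\|)\bar v'$. For $v=0$, either $v'=0$ or the right side is at least $2$.

## 4 Results

We first recover Propositions 1 and 2 of [1].

### 4.1 Stability of PageRank

**Proposition 1.** *For all directed graphs, $\|p-\tilde p\|\le\frac{2\beta}{\epsilon}\,p(FP)$.*

*Proof.* Only the rows of $R$ in $FP$ change, each by at most $2$. So (2) gives $\|p-\tilde p\|\le\beta\|p-\tilde p\|+2\beta\,p(FP)$. ∎

This is the standard algebraic argument; compare [4, 5].

### 4.2 Stability of SALSA

**Proposition 2.** *If $G$ and $\tilde G$ are authority connected, then $\|s-\tilde s\|\le 2c/w$. If each page of $BP$ has a backward-link in $G$, this is at most $2\sum_{i\in BP}c_is_i$.*

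*Proof.* Apply (3) to the two in-degree vectors, whose distance is at most $c$. A page with a backward-link has $s_i\ge1/w$. ∎

## 5 Randomized algorithms

The vectors in this section are defined by fixed-point equations. Each system is an $L_1$ contraction, so it has a unique solution, which consists of probability vectors.

### 5.1 Randomized HITS

RHITS [10, 11] is defined by $a=\epsilon u+\beta hR$ and $h=\epsilon u+\beta aC$. The following bound implies Proposition 5 of [1].

**Proposition 3.** *For all directed graphs, RHITS satisfies*

$$\|a-\tilde a\|\le\frac{2\beta}{\epsilon(2-\epsilon)}\big(h(FP)+\beta\,a(BP)\big).$$

*Proof.* By (2),

$$\|a-\tilde a\|\le\beta\|h-\tilde h\|+2\beta\,h(FP),\qquad \|h-\tilde h\|\le\beta\|a-\tilde a\|+2\beta\,a(BP).$$

Substitute the second inequality into the first and use $1-\beta^2=\epsilon(2-\epsilon)$. ∎

### 5.2 Randomized SALSA

RSALSA is defined by

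$$a=\epsilon u+\beta aCR,\qquad h=\epsilon u+\beta hRC.$$

The argument for RHITS does not suffice here. The distribution before the forward step is now $aC$ rather than $h$, and Definition 1 does not allow us to charge anything to $aC$. We bound the weight carried by each link instead.

**Proposition 4 (main theorem).** *RSALSA is stable on the class of all directed graphs. For every $G$ and every perturbation,*

$$\|a-\tilde a\|\le\frac{8(1-\epsilon)}{\epsilon^2}\,c\,\min_i a_i\le\frac{8(1-\epsilon)}{\epsilon^2}\sum_{i\in BP}c_ia_i .$$

*If every page of $G$ has a backward-link, then moreover*

$$\|a-\tilde a\|\le\frac{4(1-\epsilon)}{\epsilon}\cdot\frac cn .$$

*Proof.* Put $g=aC$, $b_i=\max(1,|B(i)|)$ and $f_k=\max(1,|F(k)|)$, and let

$$x=\max_i\frac{a_i}{b_i},\qquad y=\max_k\frac{g_k}{f_k}.$$

*The cost of a changed link.* By (3), $\|C_i-\tilde C_i\|\le2c_i/b_i$, so $\sum_i a_i\|C_i-\tilde C_i\|\le2cx$. Counting the changed links at their sources gives in the same way $\sum_k g_k\|R_k-\tilde R_k\|\le2cy$. Applying (2) twice,

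$$\|a-\tilde a\|\le\beta\big(\|g-\tilde g\|+2cy\big)\le\beta\big(\|a-\tilde a\|+2cx+2cy\big).$$

Hence

$$\|a-\tilde a\|\le\frac{2\beta}{\epsilon}\,c\,(x+y). \tag{4}$$

*The maximum principle.* Let $D$ and $D'$ be the sets of pages of $G$ with no backward-link and no forward-link, respectively. Put $\mu=(\epsilon+\beta g(D'))/n$ and $\nu=a(D)/n$. The equations $a=\epsilon u+\beta gR$ and $g=aC$ read

$$a_i=\mu+\beta\sum_{k\in B(i)}\frac{g_k}{f_k},\qquad g_k=\nu+\sum_{i\in F(k)}\frac{a_i}{b_i}. \tag{5}$$

Dividing by $b_i$ and $f_k$ gives $x\le\mu+\beta y$ and $y\le\nu+x$. Therefore

$$x,\;y\le\frac{\mu+\nu}{\epsilon}. \tag{6}$$

By (5), $a_i\ge\mu$ for all $i$, with equality on $D$. So $\nu=|D|\mu/n\le\mu\le\min_i a_i$, and (4) and (6) give the first claim.

If $D=\emptyset$, then $\nu=0$, and (5) gives $g(D')=0$. Thus $\mu=\epsilon/n$ and $x,y\le1/n$, and (4) gives the second claim. ∎

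Since $\min_i a_i\le1/n$, a bounded number of changed links moves $a$ by $O(1/n)$ for fixed $\epsilon$. So RSALSA is also $L_1$-stable in the sense of [3].

### 5.3 The printed inequality

In both examples below, every page has a backward-link and a forward-link before and after the perturbation, and there are no self-loops. The convention for empty rows therefore plays no role.

**Example 1.** Let $G$ be the cycle $1\to2\to\dots\to n\to1$. Then $CR=I$ and $a=u$. Add the links $k\to1$ for $2\le k\le n-1$. Since $BP=\{1\}$, the right side of (1) is $4\beta/(\epsilon n)$, which tends to $0$.

In $\tilde G$, a backward and then a forward step lead from page $2$ to itself, and from no other page to $2$. So $\tilde a_2=1/n$. From any other page they lead to page $1$ with probability at least $1/2$. Thus $\tilde a_1\ge\beta(1-1/n)/2$, and $\|a-\tilde a\|$ stays bounded away from $0$. Hence (1) fails for every $\epsilon$, and no larger constant repairs it.

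Restoring the factors $c_i$ is not enough either.

**Example 2 (Appendix).** For fixed $\epsilon$ and arbitrarily large $n$, there is a graph in which adding a single link $k\to i$ gives

$$a_i=\frac{\epsilon}{n}+O(n^{-2}),\qquad h_k\le\frac{2\epsilon}{n}+O(n^{-2}),\qquad \|a-\tilde a\|\ge\frac{\beta^2}{2\epsilon n}+O(n^{-2}).$$

Here $c_i=1$, and $\beta^2/(2\epsilon^2)>4\beta/\epsilon$ when $\epsilon<1/9$. So the inequality reached in the appendix of [1] fails in that range, which includes the value $\epsilon=0.1$ used in the experiments there. Together with Proposition 4, the example also shows that the best constant in Definition 1 for RSALSA on all directed graphs satisfies

$$\frac{(1-\epsilon)^2}{6\epsilon^2}\le K\le\frac{8(1-\epsilon)}{\epsilon^2}.$$

Both examples add links. For removals, a bound of the printed form does hold.

**Proposition 5 (Appendix).** *If the perturbation only removes links, RSALSA satisfies $\|a-\tilde a\|\le\frac2\epsilon\,a(BP)$. In particular, (1) holds for such perturbations when $\epsilon\le1/2$. For an arbitrary perturbation,*

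$$\|a-\tilde a\|\le\frac2\epsilon\big(a(BP)+\tilde a(BP)\big).$$

## 6 Conclusions

The stability of RSALSA on all directed graphs follows from a contraction estimate and a maximum principle. The explicit inequality stated in [1] has to be corrected: the best stability constant has order $\epsilon^{-2}$, not $\epsilon^{-1}$, as $\epsilon\to0$. We have not determined its exact value.

## 7 Appendix

The proof of the main theorem does not use this appendix.

### Verification of Example 2

Take $n=2m+1$ pages, with $m\ge3$: two disjoint sets $X,Y$ of size $m$, and one further page $i$. Fix $j\in X$ and distinct pages $q,k,t\in Y$. The links of $G$ are these:

- $q$ links to every page of $X$;
- $k$ links to $j$, and $t$ links to $i$;
- every page other than $q$ and $k$ links to all pages of $Y$ except itself.

The perturbation adds $k\to i$. The pages $q$ and $t$ have $m$ forward-links each, and every page of $Y$ has at least $2m-2$ backward-links. Implied constants may depend on $\epsilon$.

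In both graphs (5) holds with $\mu=\epsilon/n$ and $\nu=0$. By (6), the authority weights of $i$ and $j$ are at most $2/n$ in both graphs. Hence $g_t\le a_i+1/(2m-2)=O(1/n)$, and likewise $\tilde g_t=O(1/n)$.

*The old weights.* By (5),

$$a_i=\frac\epsilon n+\frac{\beta g_t}{m}=\frac\epsilon n+O(n^{-2}).$$

The chain $RC$ neither enters nor leaves $\{q,k\}$, so $h_q+h_k=2/n$. Then

$$h_k=\frac\epsilon n+\beta\Big(\frac{h_k}2+\frac{h_q}{2m}\Big)$$

gives $h_k\le2\epsilon/n+O(n^{-2})$. The chain $CR$ neither enters nor leaves $X$, so $a(X)=m/n$.

*The new weights.* The only transitions of $\tilde C\tilde R$ between $X$ and its complement are from $j$ to $i$ and from $i$ to $j$. Each has probability $1/4$. Summing the equation for $\tilde a$ over $X$ therefore gives

$$\delta:=\frac mn-\tilde a(X)=\frac{\beta}{4\epsilon}(\tilde a_j-\tilde a_i).$$

In particular $\delta=O(1/n)$, so $\tilde g_q=\tilde a(X)-\tilde a_j/2=m/n+O(1/n)$. The pages $j$ and $i$ receive equal contributions from $k$, so (5) yields

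$$\tilde a_j-\tilde a_i=\frac{\beta(\tilde g_q-\tilde g_t)}{m}=\frac\beta n+O(n^{-2}).$$

Finally, $a$ and $\tilde a$ are probability vectors, so

$$\|a-\tilde a\|\ge2\delta=\frac{\beta^2}{2\epsilon n}+O(n^{-2}).\qquad∎$$

### Proof of Proposition 5

Suppose links are only removed, and put $Q=CR$. Let $j\notin BP$. Then $R_{kj}\le\tilde R_{kj}$ for every $k$:

- if $F(k)$ is empty, row $k$ is unchanged;
- if $k$ links to $j$, this link survives and $|F(k)|$ does not grow;
- otherwise $R_{kj}=0$.

For $i\notin BP$ we also have $C_i=\tilde C_i$. Hence $Q_{ij}\le\tilde Q_{ij}$ whenever $i,j\notin BP$.

Define $v_i=a_i$ for $i\in BP$, and $v_i=\max(a_i-\tilde a_i,0)$ otherwise. For every $i$ and every $j\notin BP$,

$$a_iQ_{ij}-\tilde a_i\tilde Q_{ij}\le v_iQ_{ij}.$$

Summing over $i$ gives $v_j\le\beta(vQ)_j$. Summing over $j\notin BP$ then gives $\|v\|-a(BP)\le\beta\|v\|$. Therefore

$$\|a-\tilde a\|=2\sum_i\max(a_i-\tilde a_i,0)\le2\|v\|\le\frac2\epsilon\,a(BP).$$

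For $\epsilon\le1/2$ we have $2\le4(1-\epsilon)$, which gives (1).

For an arbitrary perturbation, consider the graph formed by the links common to $G$ and $\tilde G$. It arises from each of them by removing links into $BP$. Apply the bound just proved to both removals and use the triangle inequality. ∎
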